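# Extremal missing and replacing patterns for maxima of functions of reversible Markov processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** When high values cluster, the maximum of an incomplete sample depends on where the gaps are, and not only on their proportion. We find extremal patterns, among those independent of the data, for functions of reversible Markov processes. In continuous time, among all stationary sampling patterns of a given intensity, equal spacing makes the maximum over an exponential horizon stochastically largest. It also minimizes the mean waiting time for an observed exceedance of every level. In discrete time, for transition operators with nonnegative spectrum, we prove the analogous joint inequality under random missing and random replacing when the observed or the missing proportion is $2/k$. For these sequences no replacing pattern, of any proportion, gives a larger extremal index than the alternating one. A folding condition characterizes when a symmetric periodic pattern dominates another periodic pattern of the same proportion for all such chains. It shows that, at proportion $5/11$, the evenly spread pattern need not give the waiting time its lightest tail. As an application, for $0<\alpha\le1$ the uniform grid has the largest Pickands constant among all grids of the same density.

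**Key Words:** extreme value theory; random replacing; random missing; reversible Markov process; extremal index; Pickands constant

**AMS Classification:** Primary 60G70; secondary 60G10, 60E15

## 1 Introduction

Two records may have lost the same number of observations and still say very different things about extremes. One long outage can hide a whole storm, whereas scattered gaps leave most storms partly visible. Which arrangement of the gaps hides least? If the gaps are filled from another record, which arrangement inflates the maximum most?

Let $\{X_n\}$ be a stationary sequence with marginal distribution function $F$, and let $\{\widehat X_n\}$ be an independent copy. A *pattern* is a sequence $\boldsymbol\varepsilon=\{\varepsilon_n\}$ of zeros and ones, independent of $(X,\widehat X)$. Put $S_n=\varepsilon_1+\dots+\varepsilon_n$. The random missing sequence and the random replacing sequence are
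$$
\widetilde X_n(\boldsymbol\varepsilon)=\begin{cases}X_n,&\varepsilon_n=1,\\-\infty,&\varepsilon_n=0,\end{cases}
\qquad
X_n(\boldsymbol\varepsilon)=\varepsilon_nX_n+(1-\varepsilon_n)\widehat X_n .
$$
We write $M_n(\cdot)$ for the maximum of the first $n$ terms.

Assume that $F^n(u_n(x))\to G(x)$, where $u_n(x)=a_n^{-1}x+b_n$, and that $S_n/n\to\lambda$ in probability. Under the mixing condition $D(u_n,v_n)$ and the anti-clustering condition $D'(u_n)$, Mladenović and Piterbarg (2006) proved for constant $\lambda$ and $x<y$ that
$$
P\big(M_n(\widetilde X(\boldsymbol\varepsilon))\le u_n(x),\,M_n(X)\le u_n(y)\big)\to G^\lambda(x)G^{1-\lambda}(y). \tag{1.1}
$$
Krajka (2011) allowed $\lambda$ to be random. Under the same conditions, Li and Tan (2023) obtained
$$
P\big(M_n(X(\boldsymbol\varepsilon))\le u_n(x),\,M_n(X)\le u_n(y)\big)\to G(\min\{x,y\})\,EG^{1-\lambda}(\max\{x,y\}). \tag{1.2}
$$
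The pattern enters these limits only through $\lambda$. The same is true of the correction for block maxima proposed by Simpson and Northrop (2025).

Without $D'(u_n)$ the geometry of the pattern matters. For extremal indices under particular patterns, see Weissman and Cohen (1995), Robinson and Tawn (2000) and Hall and Hüsler (2006). For general index sets, see Passeggeri and Wintenberger (2022), and for Gaussian processes on uniform grids, see Piterbarg (2004). These works evaluate a given pattern. A sequential method for designing monitoring networks for extremes was proposed by de Fondeville and Wilhelm (2021).

The objective of this paper is to optimize over patterns. We do so for all functions of reversible Markov processes, with nonnegative spectrum in discrete time. The main inequalities are exact, hold at every level, and need no mixing or tail condition. In continuous time they cover every sampling intensity. In discrete time they cover the proportions $2/k$ and $1-2/k$, as well as patterns with prescribed integer mean run lengths. We show that, in their full strength, they do not extend to all proportions.

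The closest optimality theorems known to us concern other criteria. Cochran (1946) and Hájek (1959) established the efficiency of systematic sampling for estimating a mean under a convex correlation function. Hajek (1985) and Altman et al. (2000) proved that evenly spread patterns minimize multimodular costs. Theorem 2.3 below shows that this conclusion can fail for non-exceedance probabilities. Andrieu (2016) compared the asymptotic variances of alternating and random scans of two reversible kernels.

Our main device is to condition the chain on having no exceedance along a periodic pattern, and then to fold the conditioned chain so that it fits an irregular pattern. The entropy argument behind this, and the construction for its converse, adapt the method of Kopparty and Rossman (2011) for counting graph homomorphisms; see also Blekherman and Raymond (2023). The idea of rearranging the extremal function of a symmetric configuration goes back to the dissymmetrization of Dubinin (1985).

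Section 2 states the main results and some applications, and Section 3 contains the proofs.

## 2 Main results

We begin with the conditions on the sequence and on the pattern.

**Definition 2.1.** A sequence satisfies *condition $R$* if $X_n=f(\xi_n)$, where $f$ is measurable and $\{\xi_n\}$ is a stationary Markov chain, with marginal law $\pi$, whose transition operator $\mathsf P$ is self-adjoint and positive semidefinite on $L^2(\pi)$. A measurable process satisfies condition $R$ if $X(t)=f(\xi_t)$, where $\{\xi_t\}$ is a stationary Markov process whose transition operators $\mathsf P_t$ form a strongly continuous self-adjoint semigroup on $L^2(\pi)$.

The state space is arbitrary, and $X$ itself need not be Markov. Since $\mathsf P_h=\mathsf P_{h/2}^2$, a process satisfying $R$ gives a sequence $\{X(nh)\}$ satisfying $R$. Examples include i.i.d. sequences, stationary birth and death processes, stationary regular one-dimensional diffusions and lazy Metropolis chains. By taking tensor products, any function of finitely many independent examples is again an example.

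**Definition 2.2** (Mladenović and Piterbarg, 2006). For disjoint $A_1,A_2\subset\{1,\dots,n\}$, consider the event that $X_j\le u_n$ on $A_1$ and $X_j\le v_n$ on $A_2$. *Condition $D(u_n,v_n)$* holds if $|P(C\cap C')-P(C)P(C')|\le\alpha_{n,l}$ for any two such events for which every index of $C'$ exceeds every index of $C$ by at least $l$, where $\alpha_{n,l_n}\to0$ for some $l_n=o(n)$.

**Definition 2.3.** Let $V_n=\#\{1\le t<n:\varepsilon_t\ne\varepsilon_{t+1}\}$. A pattern $\boldsymbol\beta$ of period $k$ is a *regular counterpart* of $\boldsymbol\varepsilon$ in each of the following cases:

(a) $k\ge3$, $ES_n/n\to2/k$, and $\beta_t=1$ exactly when $t\equiv0$ or $t\equiv\lfloor k/2\rfloor$ modulo $k$;

(b) case (a) holds for $1-\boldsymbol\varepsilon$ and $1-\boldsymbol\beta$;

(c) $ES_n/n\to a/k$ for an integer $1\le a<k$, $\limsup EV_n/n\le2/k$, and $\boldsymbol\beta$ repeats $a$ ones followed by $k-a$ zeros.

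Case (a) with $k=2d$ observes every $d$th value. Case (c) includes stationary patterns whose observed and missing runs have mean lengths $a$ and $k-a$.

For $u,v\in(-\infty,\infty]$, let $\Psi_n^{\boldsymbol\varepsilon}(u,v)$ denote either one of
$$
P\big(M_n(\widetilde X(\boldsymbol\varepsilon))\le u,\,M_n(X)\le v\big),\qquad
P\big(M_n(X(\boldsymbol\varepsilon))\le u,\,M_n(X)\le v\big),
$$
with the same choice throughout a statement. In such probabilities, a periodic pattern is given a uniformly random phase.

**Theorem 2.1.** *Suppose that $\{X_n\}$ satisfies $R$ and that $\boldsymbol\beta$ is a regular counterpart of $\boldsymbol\varepsilon$.*

*(i) If $\boldsymbol\varepsilon$ is stationary, then for all $u,v$ and all $z>0$,*
$$
\sum_{n\ge1}z^n\Psi_n^{\boldsymbol\varepsilon}(u,v)\ \ge\ \sum_{n\ge1}z^n\Psi_n^{\boldsymbol\beta}(u,v), \tag{2.1}
$$
*where the sums may be infinite.*

*(ii) If $D(u_n,v_n)$ holds and $n[1-F(\min\{u_n,v_n\})]$ is bounded, then, whether or not $\boldsymbol\varepsilon$ is stationary,*
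$$
\liminf_{n\to\infty}\big[\Psi_n^{\boldsymbol\varepsilon}(u_n,v_n)-\Psi_n^{\boldsymbol\beta}(u_n,v_n)\big]\ge0. \tag{2.2}
$$

We say that $\{X_{dn}\}$ has extremal index $\theta_d$ if $P(\max_{i\le m_n}X_{di}\le w_n)\to e^{-\theta_dc}$ whenever $m_n\to\infty$ and $m_n[1-F(w_n)]\to c\in(0,\infty)$.

**Corollary 2.1.** *Suppose that $\{X_n\}$ satisfies $R$.*

*(i) In the replacing model with $v=\infty$, inequality (2.1) holds for every stationary $\boldsymbol\varepsilon$, of any proportion, with $\boldsymbol\beta$ the alternating pattern $1010\ldots$*

*(ii) Let $F^n(u_n(x))\to G(x)\in(0,1)$. If $\theta_2$ exists, then for every pattern $\boldsymbol\varepsilon$,*
$$
\liminf_{n\to\infty}P\big(M_n(X(\boldsymbol\varepsilon))\le u_n(x)\big)\ge G^{\theta_2}(x).
$$
*If $d\ge2$, $\theta_d$ exists and $ES_n/n\to1/d$, then*
$$
\liminf_{n\to\infty}P\big(M_n(\widetilde X(\boldsymbol\varepsilon))\le u_n(x)\big)\ge G^{\theta_d/d}(x).
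$$
*The two bounds are attained by observing every second and every $d$th value, respectively.*

**Remark 2.1.** Take $v=\infty$ in (2.1). For $z<1$, it says that $\boldsymbol\beta$ makes the maximum over an independent geometric horizon stochastically largest. For $z=1$, it says that $\boldsymbol\beta$ minimizes the mean waiting time for a recorded exceedance of $u$. For $z>1$, it says the same of every exponential moment of this waiting time.

**Remark 2.2.** (i) Under the assumptions of (1.1) and (1.2) with constant $\lambda$, the two terms in (2.2) have the same limit. With clusters, patterns can differ in the limit. For example, a chain that keeps its value with probability $\varrho$, and is otherwise redrawn from $F$, satisfies $R$ and has $\theta_d=1-\varrho^d$. Random replacing can raise its extremal index from $1-\varrho$ to $1-\varrho^2$, and no further.

(ii) Condition $R$ cannot be dropped. Let $X_n=\max\{Z_n,Z_{n-2}\}$ with $Z_n$ i.i.d. Fréchet, so that $\theta_2=1/2$. The pattern $11001100\ldots$ makes the replacing sequence i.i.d., which violates the first bound in Corollary 2.1(ii).

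In continuous time there is no arithmetic restriction. For a point process $S$ independent of $X$, let
$$
\tau(S)=\inf\{t\in S:\ t>0,\ X(t)>u\}.
$$
For $d>0$, let $S^*=d(\mathbb Z+U)$ with $U$ uniform on $[0,1]$.

**Theorem 2.2.** *Suppose that $\{X(t)\}$ satisfies $R$, and let $d>0$ and $u\in\mathbb R$.*

*(i) For every stationary simple point process $S$ of intensity $1/d$, independent of $X$, and every $s>0$,*
$$
Ee^{-s\tau(S)}\le Ee^{-s\tau(S^*)}. \tag{2.3}
$$
*If $P(X(0)>u)>0$, equality holds only when $S$ has the law of $S^*$. Moreover, $E\tau(S)\ge E\tau(S^*)$.*

*(ii) For all integers $m,n\ge1$ and all $t_0<\dots<t_n$ with $t_n-t_0\le nd$,*
$$
P\Big(\max_{0\le i\le n}X(t_i)\le u\Big)\ \ge\ P\Big(\max_{0\le i\le m}X(id)\le u\Big)^{1+n/m}. \tag{2.4}
$$

The left side of (2.3) is the probability that the sampled maximum exceeds $u$ before an independent exponential time of rate $s$.

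We now describe the relation between patterns that lies behind Theorem 2.1. Call the integers *sites*, the points of $\mathbb Z+\frac12$ *bonds*, and the intervals $[j/2,(j+1)/2]$, $j\in\mathbb Z$, *halves*. Each half has one site and one bond as endpoints. It carries the letter, 0 or 1, of its site. The halves of a finite word $(\omega_1,\dots,\omega_n)$ are those contained in $[1,n]$.

A pattern $\boldsymbol\beta$ of period $k$ is *symmetric* if $\beta_{c-t}=\beta_t$ for some integer $c$ and all $t$. The points $(c+jk)/2$, $j\in\mathbb Z$, then cut the line into *cells* of $k$ halves, and neighbouring cells are mirror images. Fix one cell $\Delta$.

**Definition 2.4.** A *folding* of one word into another is a map from halves to halves that preserves letters, sends halves sharing a site to halves sharing a site, and sends halves sharing a bond to halves sharing a bond. The two images may coincide. We say that $\boldsymbol\varepsilon$ *folds evenly* onto $\boldsymbol\beta$ if there are random foldings of $(\varepsilon_1,\dots,\varepsilon_n)$ into $\Delta$ under which the expected number of preimages of each half of $\Delta$ is at most $2n/k+o(n)$.

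**Theorem 2.3.** *Let $\boldsymbol\beta$ be a nonconstant symmetric periodic pattern.*

*(i) If $\boldsymbol\varepsilon$ folds evenly onto $\boldsymbol\beta$, then both parts of Theorem 2.1 hold for this pair of patterns and every sequence satisfying $R$.*

*(ii) Suppose that $\boldsymbol\varepsilon$ is periodic, has the same proportion of ones as $\boldsymbol\beta$, and does not fold evenly onto $\boldsymbol\beta$. Then there is a function of a finite birth and death chain, satisfying $R$, for which*
$$
P\big(M_n(\widetilde X(\boldsymbol\varepsilon))\le0\big)\Big/P\big(M_n(\widetilde X(\boldsymbol\beta))\le0\big)\to0
$$
*exponentially fast, and for which (2.1) fails for some $z$.*

*(iii) Case (ii) occurs at proportion $5/11$, when the distances between successive ones repeat $3,2,2,2,2$ in $\boldsymbol\beta$ and $3,2,1,3,2$ in $\boldsymbol\varepsilon$.*

**Remark 2.3.** By (iii), inequality (2.1) with the evenly spread pattern cannot hold for all proportions and all $z$. The counterexample concerns the tail of the waiting time. We do not know whether the evenly spread pattern is optimal at every proportion when $z\le1$.

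Next we give applications to Gaussian models. Let $Y$ be a standard stationary Gaussian sequence or process with a completely monotone covariance function, that is,
$$
r(t)=\int_{[0,1]}x^{|t|}\,\mu(dx) \tag{2.5}
$$
for a probability measure $\mu$, with $\mu\{0\}=0$ in continuous time. This includes autoregressions of order one with positive coefficient. It also includes $e^{-|t|^\alpha}$ and $(1+|t|^\alpha)^{-b}$ for $0<\alpha\le1$ and $b>0$. No rate of decay is required.

**Theorem 2.4.** *Let $Y_1,\dots,Y_p$ be independent copies of a $Y$ satisfying (2.5). Every measurable function of $(Y_1(t),\dots,Y_p(t))$ satisfies $R$. In particular, Theorems 2.1 and 2.2 apply to $Y$, to $\chi=(\sum_jY_j^2)^{1/2}$ and to each order statistic of $Y_1,\dots,Y_p$.*

Let $B_\alpha$ be fractional Brownian motion with variance $|t|^\alpha$. For finite $A\subset\mathbb R$ and $\delta>0$, put
$$
\mathcal H_\alpha(A)=E\max_{t\in A}e^{\sqrt2B_\alpha(t)-|t|^\alpha},\qquad
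\mathcal H_\alpha^\delta=\lim_{T\to\infty}\frac{\mathcal H_\alpha(\delta\mathbb Z\cap[0,T])}{T}.
$$
The limit is the Pickands constant of the uniform grid; see Piterbarg (2004) and Dieker and Yakir (2014).

**Theorem 2.5.** *Let $0<\alpha\le1$. For any sets $A_T\subset[0,T]$ with at most $T/\delta+o(T)$ points,*
$$
\limsup_{T\to\infty}\frac{\mathcal H_\alpha(A_T)}{T}\le\mathcal H_\alpha^\delta .
$$

Our method does not cover $\alpha>1$.

## 3 Proofs

Five lemmas prepare the proof of Theorem 2.1. Let $(\mathcal E,\pi)$ be a probability space. Let $\mathsf T$ be a bounded, self-adjoint, positive semidefinite and positivity preserving operator on $L^2(\pi)$ with $\mathsf T1\le1$. Fix measurable sets $B_0,B_1\subset\mathcal E$, and let $\mathsf K_i$ be multiplication by the indicator of $B_i$. For a word $\boldsymbol\omega=(\omega_1,\dots,\omega_n)$, put
$$
Z(\boldsymbol\omega)=\langle1,\mathsf K_{\omega_1}\mathsf T\mathsf K_{\omega_2}\cdots\mathsf T\mathsf K_{\omega_n}1\rangle\in[0,1].
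$$

When $\mathcal E$ is finite we take $\pi>0$. For probability measures $\nu$ on $\mathcal E$ and $Q$ on $\mathcal E^2$, we then write
$$
\mathcal D_1(\nu)=\sum_x\nu(x)\log\frac{\nu(x)}{\pi(x)},\qquad
\mathcal D_2(Q)=\sum_{x,y}Q(x,y)\log\frac{Q(x,y)}{\pi(x)\mathsf T(x,y)}.
$$
If $Q$ has marginals $\nu,\nu'$, define its *cost* by
$$
C(Q)=\mathcal D_2(Q)-\tfrac12\mathcal D_1(\nu)-\tfrac12\mathcal D_1(\nu').
$$
The cost is unchanged when the two coordinates are exchanged. The log-sum inequality and $\mathsf T1\le1$ give $\mathcal D_2(Q)\ge\max\{\mathcal D_1(\nu),\mathcal D_1(\nu')\}$, so $C(Q)\ge0$.

The first lemma is a form of the positivity of the Sinkhorn divergence (Feydy et al., 2019). We include a proof.

**Lemma 3.1.** *Let $\mathcal E$ be finite, and let $Q$ have marginals $\nu,\nu'$ and finite cost. There are laws $Q'$ with both marginals $\nu$, and $Q''$ with both marginals $\nu'$, such that $C(Q')+C(Q'')\le2C(Q)$.*

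**Proof:** Let $\mathcal J(\nu)$ be the minimum of $\mathcal D_2$ over symmetric laws with marginal $\nu$. This function is convex and lower semicontinuous. For $g:\mathcal E\to\mathbb R$, the Gibbs variational formula, whose maximizer is symmetric here, gives
$$
\sup_\nu\{2\nu(g)-\mathcal J(\nu)\}=\log\langle e^g,\mathsf Te^g\rangle .
$$
By convex duality,
$$
\mathcal J(\nu)=\sup_g\{2\nu(g)-\log\langle e^g,\mathsf Te^g\rangle\}.
$$
The Gibbs formula and the Cauchy–Schwarz inequality for $\mathsf T$ give, for all $g,g'$,
$$
\begin{aligned}
2\mathcal D_2(Q)&\ge2\nu(g)+2\nu'(g')-2\log\langle e^g,\mathsf Te^{g'}\rangle\\
&\ge\big[2\nu(g)-\log\langle e^g,\mathsf Te^g\rangle\big]+\big[2\nu'(g')-\log\langle e^{g'},\mathsf Te^{g'}\rangle\big].
\end{aligned}
$$
Hence $2\mathcal D_2(Q)\ge\mathcal J(\nu)+\mathcal J(\nu')$. Take the two minimizers and subtract $\mathcal D_1(\nu)+\mathcal D_1(\nu')$. ∎

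**Lemma 3.2.** *Let $\boldsymbol\gamma$ be a finite word and let $\boldsymbol\omega$ be a random word of length $n\ge2$. Suppose there is a random folding $\phi$ of $\boldsymbol\omega$ into $\boldsymbol\gamma$ under which each half of $\boldsymbol\gamma$ has at most $\kappa$ preimages in expectation. Then*
$$
E\log Z(\boldsymbol\omega)\ge(1+\kappa)\log Z(\boldsymbol\gamma).
$$

**Proof:** We may assume that $L=-\log Z(\boldsymbol\gamma)$ is finite. First let $\mathcal E$ be finite. The law $\Lambda$ of a possibly inhomogeneous Markov chain of length $n$ factorizes through its marginals as
$$
\Lambda(x)=\prod_{t<n}\Lambda_{t,t+1}(x_t,x_{t+1})\Big/\prod_{1<t<n}\Lambda_t(x_t).
$$
Its relative entropy with respect to the weights $\pi(x_1)\prod_{t<n}\mathsf T(x_t,x_{t+1})$ is therefore
$$
\sum_{t<n}C(\Lambda_{t,t+1})+\tfrac12\mathcal D_1(\Lambda_1)+\tfrac12\mathcal D_1(\Lambda_n). \tag{3.1}
$$

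Take these weights on paths of the length of $\boldsymbol\gamma$, restrict them to paths with $x_s\in B_{\gamma_s}$ for all $s$, and normalize. The result is a Markov chain with relative entropy $L$. Denote its marginal at a site $s$ by $\nu_s$, and its marginal across a bond $e$ by $Q_e$. From (3.1) and the bound $\nu_s\le\pi/Z(\boldsymbol\gamma)$ we obtain
$$
\sum_eC(Q_e)\le L,\qquad \mathcal D_1(\nu_s)\le L\quad\text{for every }s. \tag{3.2}
$$

Let $h,h'$ be the two halves at a bond $e$, with sites $s,s'$. Lemma 3.1 gives laws $Q_h,Q_{h'}$ with marginals $(\nu_s,\nu_s)$ and $(\nu_{s'},\nu_{s'})$, and numbers $c_h,c_{h'}\ge0$, such that
$$
C(Q_h)\le2c_h,\qquad C(Q_{h'})\le2c_{h'},\qquad C(Q_e)=c_h+c_{h'} .
$$
By (3.2), $\sum_hc_h\le L$.

Now fix $(\boldsymbol\omega,\phi)$. To a site of $\boldsymbol\omega$ whose halves are sent to the site $s$, assign the law $\nu_s$. To a bond whose halves are sent to the two different halves at $e$, assign $Q_e$, with its coordinates exchanged if the order is reversed. To a bond whose halves are both sent to $h$, assign $Q_h$.

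These marginals are consistent, so they define a Markov chain $\Lambda$. Since $\phi$ preserves letters, $\Lambda$ is carried by paths with $x_t\in B_{\omega_t}$ for all $t$. By Jensen's inequality, its relative entropy is at least $-\log Z(\boldsymbol\omega)$. Hence (3.1) and (3.2) give
$$
-\log Z(\boldsymbol\omega)\le L+\sum_hc_h\,\#\phi^{-1}(h).
$$
Taking expectations proves the lemma for finite $\mathcal E$.

In general, let $\Pi$ be the conditional expectation onto a finite $\sigma$-field containing $B_0$ and $B_1$. The finite case applies to $\Pi\mathsf T\Pi$. Along the directed set of these $\sigma$-fields, $\Pi\mathsf T\Pi\to\mathsf T$ strongly. The finitely many values of $Z$ involved thus converge, and the inequality passes to the limit. ∎

A *ray of depth $d$* consists of $d$ consecutive halves, numbered $1,\dots,d$ from one endpoint, called its root. A *stretch of size $g$* consists of $2g$ consecutive halves whose two endpoints are of the same kind, site or bond, as the root.

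**Lemma 3.3.** *Let $\mu$ be a measure on $\{0,1,2,\dots\}$ with mass $K$ and first moment at most $Kd$. For each $g\ge1$ in its support there is a random map from a stretch of size $g$ into a ray of depth $d$ with the following properties.*

*(a) It obeys the site and bond rules of Definition 2.4, and sends the first and last halves to depth 1.*

*(b) If $N_i(g)$ is the expected number of halves sent to depth $i$, then $\sum_{g\ge1}\mu(g)N_i(g)\le2K$ for every $i$.*

*(c) If $\mu(0)=0$, no half other than the first and last is sent to depth 1.*

**Proof:** If $g\le d$, use the depths $1,2,\dots,g,g,\dots,2,1$. If $g>d$, use $1,2,\dots,d,d,\dots,2,1$ and repeat one entry a further $2(g-d)$ times. Sites and bonds alternate and the number of repetitions is even, so (a) holds.

Without the repetitions, the total load at depth $i$ is $2K-2\mu\{g<i\}$. The unused capacity sums to
$$
2\sum_{i=1}^d\mu\{g<i\}=2\sum_g(d-g)_+\mu(g)\ge2\sum_g(g-d)_+\mu(g),
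$$
and the right side is the total number of repetitions. If this number is positive, choose the repeated depth $i$ with probability proportional to $\mu\{g<i\}$. This gives (b).

If $\mu(0)=0$, depth 1 is never chosen, which gives (c) for $d\ge2$. If also $d=1$, then $\mu$ is carried by $g=1$ and (c) is trivial. ∎

**Lemma 3.4.** *A regular counterpart $\boldsymbol\beta$ of $\boldsymbol\varepsilon$ is symmetric, and $\boldsymbol\varepsilon$ folds evenly onto it.*

**Proof:** In case (a) of Definition 2.3, $\boldsymbol\beta$ is symmetric with $c=\lfloor k/2\rfloor$. One cell is the union of two rays rooted at the site 0, of depths $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$. In each ray only depth 1 carries the letter 1.

Extend $(\varepsilon_1,\dots,\varepsilon_n)$ by ones at $0$ and $n+1$. The intervals between successive ones are stretches. Let $\mu(g)$ be the expected number of those of size $g$. Then $\mu$ has mass $ES_n+1=2n/k+o(n)$ and first moment $n+1$. Add a mass $o(n)$ at $g=1$ or at $g=k$ to make the mean exactly $k/2$. The mass is now $2K$, where $K=n/k+o(n)$.

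We claim that $\mu=\mu'+\mu''$, where both parts have mass $K$ and their means are $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$. For even $k$, take $\mu'=\mu/2$. For $k=2d+1$, split $\mu$ at a median into an upper and a lower part, each of mass $K$. Either the upper part is carried by $\{g\ge d+1\}$, or the lower part is carried by $\{g\le d\}$. In both cases the upper part has mean at least $d+1$. Since $\mu/2$ has mean $d+\frac12$, some convex combination $\mu'$ of the upper part and $\mu/2$ has mean $d+1$. This proves the claim.

Send a stretch of size $g$ to the first ray with probability $\mu'(g)/\mu(g)$, and otherwise to the second. Use the maps that Lemma 3.3 gives for $\mu'$ and $\mu''$. They preserve letters by property (c), and they fit together because the two rays share their root site. Each half has at most $2K$ preimages in expectation, since the added mass only overestimates the load. Restricting to $[1,n]$ gives the required folding.

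Case (b) follows by exchanging the letters.

In case (c), $\boldsymbol\beta$ is symmetric about the centre of each run. A cell is the union of two rays rooted at one bond: a ray of ones of depth $a$ and a ray of zeros of depth $k-a$. Regard a run of $g$ equal letters of $(\varepsilon_1,\dots,\varepsilon_n)$ as a stretch of size $g$. For a suitable $K=n/k+o(n)$, the expected number of runs of each letter is at most $K$, and their expected total sizes are at most $Ka$ and $K(k-a)$. Add mass at $g=0$ to make each total mass equal to $K$. Apply Lemma 3.3 to each letter and restrict to $[1,n]$. ∎

**Lemma 3.5.** *If $\boldsymbol\varepsilon$ folds evenly onto $\boldsymbol\beta$, then for $m>2k$,*
$$
E\log Z(\varepsilon_1,\dots,\varepsilon_n)\ge\Big(1+\frac{n+o(n)}{m-2k}\Big)\log Z(\beta_1,\dots,\beta_m),
$$
*where the term $o(n)$ does not depend on $m$, $\mathsf T$, $B_0$ or $B_1$.*

**Proof:** The interval $[1,m]$ contains at least $2(m-2k)/k$ cells. Choose one uniformly, and carry the folding of Definition 2.4 into it by a symmetry of $\boldsymbol\beta$. Then apply Lemma 3.2. ∎

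**The proof of Theorem 2.1.** By Lemma 3.4, it is enough to assume that $\boldsymbol\varepsilon$ folds evenly onto $\boldsymbol\beta$.

Use the chain $(\xi_n,\widehat\xi_n)$. Its operator $\mathsf T=\mathsf P\otimes\mathsf P$ is self-adjoint and positive semidefinite, and we again write $\pi$ for its marginal law. Let $B_1=\{f(\xi)\le\min\{u,v\}\}$. Let $B_0=\{f(\xi)\le v\}$ in the missing model, and $B_0=\{f(\xi)\le v,\ f(\widehat\xi)\le u\}$ in the replacing model. Then
$$
\Psi_n^{\boldsymbol\varepsilon}(u,v)=EZ(\varepsilon_1,\dots,\varepsilon_n).
$$

(i) We add a resting state, so that the generating function becomes the first-order term of a growth rate. We may assume that $\Gamma=\sum_{n\ge1}z^{n-1}\Psi_n^{\boldsymbol\varepsilon}(u,v)$ is finite. Adjoin a state $\partial$ to $\mathcal E$, $B_0$ and $B_1$, and use the measure $(\pi+\delta_\partial)/2$. For $0<\eta\le\min\{1,\sqrt z\}$, define
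$$
\mathsf T'g(\partial)=g(\partial)+\eta\pi(g),\qquad
\mathsf T'g(x)=\eta g(\partial)+z\mathsf Tg(x),\quad x\in\mathcal E .
$$
This operator is self-adjoint and positivity preserving. It is positive semidefinite because $\langle g,\mathsf Tg\rangle\ge\pi(g)^2$, so that
$$
g(\partial)^2+2\eta g(\partial)\pi(g)+z\langle g,\mathsf Tg\rangle\ge\big(g(\partial)+\eta\pi(g)\big)^2 .
$$
Thus Lemma 3.5 applies to $\mathsf T'/(2+z)$.

Define $Z'$ from $\mathsf T'$ in the same way as $Z$ from $\mathsf T$. Decomposing according to the times spent outside $\partial$ gives
$$
Z'(\boldsymbol\omega)=\frac12\sum_{\mathcal I}\eta^{-b(\mathcal I)}\prod_{I\in\mathcal I}\eta^2z^{|I|-1}Z(\boldsymbol\omega_I). \tag{3.3}
$$
Here $\mathcal I$ ranges over families of disjoint, nonadjacent subintervals of $\{1,\dots,n\}$, the word $\boldsymbol\omega_I$ is the restriction to $I$, and $b(\mathcal I)\le2$ counts the endpoints $1,n$ covered by $\mathcal I$.

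Dropping the constraints on $\mathcal I$ bounds (3.3) by $\eta^{-2}\prod_I\big(1+\eta^2z^{|I|-1}Z(\boldsymbol\omega_I)\big)$, the product running over all subintervals. By stationarity,
$$
E\log Z'(\varepsilon_1,\dots,\varepsilon_n)\le n\eta^2\Gamma-2\log\eta . \tag{3.4}
$$

For a multiple $N$ of $k$, let $\Gamma_N=\sum_Iz^{|I|-1}Z(\boldsymbol\beta_I)$, summed over the subintervals of $\{1,\dots,N-1\}$. In (3.3), keep only families with at most one interval in each block of $N$ sites, avoiding the last site of the block. This gives
$$
Z'(\beta_1,\dots,\beta_{jN})\ge\tfrac12(1+\eta^2\Gamma_N)^j . \tag{3.5}
$$

Insert (3.4) and (3.5) into Lemma 3.5 with $m=jN$. Divide by $n$, let $n\to\infty$, and then let $j\to\infty$. The normalizing terms $\log(2+z)$ cancel, leaving
$$
\eta^2\Gamma\ge N^{-1}\log(1+\eta^2\Gamma_N).
$$
Letting $\eta\to0$ gives $\Gamma\ge\Gamma_N/N$. By Fatou's lemma, $\liminf_N\Gamma_N/N\ge\sum_{n\ge1}z^{n-1}\Psi_n^{\boldsymbol\beta}(u,v)$. This proves (2.1).

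(ii) Fix $j\ge1$. Let $m=k\lfloor n/(jk)\rfloor$, and let $p_n=Z(\beta_1,\dots,\beta_m)$ at the levels $u_n,v_n$. Lemma 3.5 and Jensen's inequality give, for large $n$,
$$
\Psi_n^{\boldsymbol\varepsilon}(u_n,v_n)\ge p_n^{\,j+2}. \tag{3.6}
$$
No mixing condition has been used so far.

Removing the constraints at one index changes any of our probabilities by at most $2[1-F(\min\{u_n,v_n\})]=O(1/n)$. Hence the random phase and the last $n-jm$ indices are negligible, and so are the last $l_n$ indices of each of the $j$ blocks of length $m$. Apply $D(u_n,v_n)$ to the separated blocks, for both $X$ and $\widehat X$. This gives
$$
\Psi_n^{\boldsymbol\beta}(u_n,v_n)=p_n^{\,j}+o(1).
$$
Since $p^j-p^{j+2}\le2/j$ for $p\in[0,1]$, the lower limit in (2.2) is at least $-2/j$. Let $j\to\infty$. ∎

**The proof of Corollary 2.1.** Let $\boldsymbol\varepsilon'$ equal $\boldsymbol\varepsilon$ or $1-\boldsymbol\varepsilon$ according to an independent fair coin. Since $X$ and $\widehat X$ are exchangeable, $X(\boldsymbol\varepsilon')$ has the law of $X(\boldsymbol\varepsilon)$. The alternating pattern is a regular counterpart of $\boldsymbol\varepsilon'$, with $k=4$. This proves (i).

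For (ii), use (3.6) with $v_n=\infty$. In the replacing model, applied to $\boldsymbol\varepsilon'$,
$$
p_n=P\Big(\max_{i\le m/2}X_{2i}\le u_n(x)\Big)^2\to G^{\theta_2/j}(x).
$$
In the missing model, with $k=2d$, we have $p_n\to G^{\theta_d/(dj)}(x)$. Letting $j\to\infty$ gives both bounds. They are attained by the definition of $\theta_d$. ∎

**The proof of Theorem 2.2.** (i) Write $\mathsf T_t=e^{-st}\mathsf P_t=e^{-t\mathsf L}$, where $\mathsf L\ge s$ is self-adjoint. Let $\mathsf J$ be multiplication by the indicator of $\{f>u\}$.

When $S$ is nonempty, enumerate it as $\dots<t_0\le0<t_1<\cdots$, and put $g_i=t_{i+1}-t_i$. Let $\tau_i$ be the first $t_j$, $j\ge i$, with $X(t_j)>u$. For fixed $S$, define
$$
y_i(x)=E\big[e^{-s(\tau_i-t_i)}\mid\xi_{t_i}=x\big],\qquad w_i=\mathsf T_{g_i}y_{i+1},\qquad q_i=\mathsf J(1-w_i).
$$
The Markov property gives $y_i=w_i+q_i$.

Under the Palm measure of $S$, with expectation $E^0$, the sequence $(g_i,y_i)$ is stationary and $E^0g_0=d\,P(S\ne\emptyset)\le d$. By the Palm inversion formula,
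$$
Ee^{-s\tau(S)}=\frac1dE^0\Big[\frac{1-e^{-sg_0}}s\langle1,y_1\rangle\Big]
=\frac{E^0\langle1,y_1-w_0\rangle}{sd}=\frac{E^0\langle1,q_0\rangle}{sd}. \tag{3.7}
$$

Since $y_0=1$ wherever $q_0\ne0$, we have $\|y_0\|^2-\|w_0\|^2=2\langle1,q_0\rangle-\|q_0\|^2$. For any nonrandom $\psi\in L^2(\pi)$, it follows that
$$
2\langle1,q_0\rangle=4\langle\mathsf J(1-\psi),q_0\rangle-\|q_0\|^2+4\langle\psi,y_0-w_0\rangle-\|y_0\|^2+\|w_0\|^2 .
$$
Take expectations, and use stationarity to replace $y_0$ by $y_1$:
$$
\begin{aligned}
2E^0\langle1,q_0\rangle={}&E^0\big[4\langle\mathsf J(1-\psi),q_0\rangle-\|q_0\|^2\big]\\
&+E^0\big[4\langle\psi,(1-\mathsf T_{g_0})y_1\rangle-\langle y_1,(1-\mathsf T_{g_0}^2)y_1\rangle\big].
\end{aligned}
$$
Both brackets are concave quadratics. They are largest when
$$
q_0=2\mathsf J(1-\psi),\qquad(1+\mathsf T_{g_0})y_1=2\psi . \tag{3.8}
$$
Since $(1-\mathsf T_g)(1+\mathsf T_g)^{-1}=\tanh(g\mathsf L/2)$, we obtain from (3.7) that
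$$
Ee^{-s\tau(S)}\le\frac2{sd}\Big\{\|\mathsf J(1-\psi)\|^2+E^0\langle\psi,\tanh(g_0\mathsf L/2)\psi\rangle\Big\}. \tag{3.9}
$$

For $S^*$, the functions $y_i=y^*$ and $w_i=w^*$ are nonrandom and do not depend on $i$. The choice $\psi=(y^*+w^*)/2$ satisfies (3.8), so with this $\psi$ inequality (3.9) is an equality for $S^*$. By the spectral theorem, $g\mapsto\langle\psi,\tanh(g\mathsf L/2)\psi\rangle$ is nondecreasing and concave. Jensen's inequality now proves (2.3).

If $P(X(0)>u)>0$, then $\psi\ne0$, and this function is strictly increasing and strictly concave. Equality then forces $g_0=d$ almost surely under the Palm measure, so $S$ has the law of $S^*$. The inequality for the means follows from $E\tau=\lim_{s\downarrow0}(1-Ee^{-s\tau})/s$.

(ii) By strong continuity, we may assume that all $t_i-t_0$ are multiples of $d/N$ for some integer $N\ge2$. Take $\mathsf T=\mathsf P_{d/N}$, $B_0=\mathcal E$ and $B_1=\{f\le u\}$. The two probabilities in (2.4) are then $Z(\boldsymbol\omega)$ and $Z(\boldsymbol\gamma)$, for words with ones at the sampling times.

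The word $\boldsymbol\omega$ consists of $n$ stretches of total size at most $nN$. The word $\boldsymbol\gamma$ consists of $2m$ rays of depth $N$, each rooted at a site with letter 1. Choose one ray uniformly, and send all the stretches into it by Lemma 3.3. Then Lemma 3.2 applies with $\kappa=2n/(2m)$. ∎

**The proof of Theorem 2.3.** Part (i) was established in the proof of Theorem 2.1.

(ii) Define a *weak folding* in the same way as a folding, except that a half with letter 0 may be sent to a half with letter 1. Weak foldings of $\boldsymbol\varepsilon$ into $\Delta$ are walks in a finite directed graph. A vertex of this graph is a half of $\boldsymbol\varepsilon$, taken modulo the period, together with an allowed image in $\Delta$. Each simple directed cycle has a probability vector on $\Delta$, listing the frequencies of its images. Let $\mathcal P$ be the convex hull of these vectors.

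We first show that the uniform vector is not in $\mathcal P$. Let $\lambda$ be the common proportion of ones. Every cycle gives frequency at least $\lambda$ to the halves with letter 1, with equality only if it preserves letters. The uniform vector gives them frequency exactly $\lambda$. If it belonged to $\mathcal P$, it would therefore be a mixture of cycles that preserve letters. Choosing one of these cycles at random and repeating it would give an even folding, contrary to the assumption.

By separation, there are numbers $c_h$, $h\in\Delta$, with sum zero, whose average along every cycle is at least 1. A walk decomposes into simple cycles and a path of bounded length. Hence every weak folding $\phi$ of $n$ consecutive letters of $\boldsymbol\varepsilon$ satisfies
$$
c(\phi):=\sum_hc_h\,\#\phi^{-1}(h)\ge2n-O(1).
$$
In contrast, folding $\boldsymbol\beta$ into $\Delta$ by its own symmetries gives $c(\phi)=O(1)$.

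Take the sites in $\Delta$ as the state space, and write $s(h)$ for the site of a half $h$. Define
$$
W=\sum_ew_ew_e^{\top},\qquad w_e=\sum_{h\in\Delta:\ e\in h}\exp(-c_h)\,\delta_{s(h)},
$$
where $e$ ranges over the bonds in $\Delta$. The matrix $W$ is tridiagonal, irreducible, entrywise nonnegative and positive semidefinite. Let $\rho$ and $\psi>0$ be its Perron eigenvalue and unit eigenvector. Then
$$
\mathsf P(s,s')=\frac{W(s,s')\psi(s')}{\rho\,\psi(s)},\qquad\pi=\psi^2,\qquad f(s)=1-\beta_s
$$
define a function of a birth and death chain satisfying $R$.

Expanding the product of the entries of $W$ along a path shows that, for any word $\boldsymbol\omega$ of length $n$,
$$
P\big(M_n(\widetilde X(\boldsymbol\omega))\le0\big)\asymp\rho^{-n}\sum_\phi\exp(-c(\phi)).
$$
The sum runs over the weak foldings of $\boldsymbol\omega$ into $\Delta$, and the implied constants do not depend on $n$ or $\boldsymbol\omega$. There are at most $k4^n$ weak foldings. The sum is therefore $O((4/e^2)^n)$ for $\boldsymbol\varepsilon$, and it is bounded away from zero for $\boldsymbol\beta$. This proves the exponential decay of the ratio. At $z=\rho$, $u=0$ and $v=\infty$, the left side of (2.1) is finite and the right side is infinite.

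(iii) Take $\Delta=[-3/2,4]$, whose sites with letter 1 are $0$, $2$ and $4$. In each period of $\boldsymbol\varepsilon$, label the observed sites $s_1,\dots,s_5$, so that the following gaps have lengths $3,2,1,3,2$. Every folding has three properties.

- Successive observed sites are sent to equal or neighbouring members of $\{0,2,4\}$.
- The sites $s_3$ and $s_4$ have the same image.
- A gap can reach the end half $[-3/2,-1]$ only if it has length 3 and both its ends are sent to 0. It then covers that half exactly twice. Call such a gap *deep*.

Suppose that an even folding exists, and consider $N$ periods. The total number of halves is $22N+O(1)$, so each of the 11 halves of $\Delta$ has $2N+o(N)$ preimages in expectation. All counts below are expectations, up to $o(N)$. There are $N$ deep gaps, $2N$ sites sent to 0, and $N$ sites sent to 4.

Gaps of length 3 have disjoint ends, so the ends of the deep gaps account for all the sites sent to 0. Since $s_3$ is not the end of such a gap, only $o(N)$ copies of $s_3$ are sent to 0. The same then holds for $s_4$, so only $o(N)$ gaps $[s_4,s_5]$ are deep. It follows that all but $o(N)$ gaps $[s_1,s_2]$ are deep.

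Thus, in all but $o(N)$ periods, $s_1$ and $s_2$ are sent to 0, and $s_3,s_4,s_5$ are sent into $\{0,2\}$. Only $o(N)$ sites are sent to 4, which is a contradiction. ∎

**The proof of Theorem 2.4.** Let $\mathsf A$ be multiplication by $x$ on $L^2(\mu)$. Take a centred Gaussian family $\zeta_t(g)$, $g\in L^2(\mu)$, with
$$
E\zeta_s(g)\zeta_t(g')=\langle g,\mathsf A^{|t-s|}g'\rangle .
$$
For an orthonormal basis $(e_j)$ with $e_1=1$, put $\xi_t=(\zeta_t(e_j))_j$. The first coordinate has the law of $Y$. For $t\ge0$, the variable $\zeta_t(g)-\zeta_0(\mathsf A^tg)$ is independent of $\{\xi_s,\ s\le0\}$, so $\xi$ is Markov.

The transition operator of $\xi$ is the second quantization of $\mathsf A^t$. It acts on the $j$th Wiener chaos as the $j$th symmetric tensor power of $\mathsf A^t$ (Janson, 1997, Chapter 4). Hence it is self-adjoint and positive semidefinite. In continuous time it is strongly continuous, because $\mu\{0\}=0$. These properties pass to the tensor product of $p$ copies. ∎

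**The proof of Theorem 2.5.** Let $Y$ have covariance function $e^{-|t|^\alpha}$, which satisfies (2.5) because $\alpha\le1$. Pickands' lemma (see Piterbarg, 1996, 2004) states that, for each finite set $A$,
$$
P\Big(\max_{t\in A}Y(u^{-2/\alpha}t)>u\Big)\sim\mathcal H_\alpha(A)\,P(Y(0)>u),\qquad u\to\infty .
$$
Enlarge $A_T$ inside $[0,T]$ to a set of $n+1$ points, where $n\ge T/\delta$ and $n=T/\delta+o(T)$. This cannot decrease $\mathcal H_\alpha(A_T)$. Apply (2.4) to the times $u^{-2/\alpha}A_T$ with $d=u^{-2/\alpha}\delta$, and let $u\to\infty$. For every $m\ge1$ we get
$$
\mathcal H_\alpha(A_T)\le\Big(1+\frac nm\Big)\mathcal H_\alpha(\{0,\delta,\dots,m\delta\}).
$$
Divide by $T$, let $T\to\infty$, and then let $m\to\infty$. ∎
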